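# The Exact Step-Size Region of Stochastic Linearized ADMM for Non-smooth and Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian, Liang and Zhang combined linearized ADMM with variance-reduced gradient estimators to minimize $H(x)+F(Ax)$. Their convergence theorem requires a surjective $A$ and a dual step $\sigma<1/(24\kappa)$, where $\kappa$ is the condition number of $AA^T$. We determine the exact region of primal and dual step sizes that guarantees convergence at large penalty. For general $F$, the sharp bound on the dual step is $\sigma<2/\kappa$. The dependence on $\kappa$ disappears when $F$ is weakly convex, and for no other $F$. Inside the region, we prove almost sure convergence and an exponential moment bound for the length of the trajectory. For the $\ell_1$, MCP and SCAD regularizers, no rank condition on $A$ is needed. Our penalty depends on the Łojasiewicz exponent, and a semialgebraic example shows that this cannot be avoided for the class of estimators considered.

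**Keywords:** non-convex optimization · stochastic ADMM · variance reduction · sharp step sizes

## 1 Introduction

Many problems in imaging and learning combine a data term, averaged over many observations, with a non-smooth regularizer acting on a linear transform of the unknown. They take the form
$$\min_x\ P(x):=H(x)+F(Ax),\qquad H=\frac1n\sum_{i=1}^nH_i. \tag{1}$$
Here $H$ is smooth, $F$ is proper and lower semicontinuous, and $A$ is a nonzero matrix. Neither function needs to be convex. Examples include classification with a fused Lasso penalty and tomography with a sparsity prior.

### 1.1 Alternating direction method of multipliers

Splitting $z=Ax$ gives the augmented Lagrangian
$$\mathcal L_\beta(x,z,u)=H(x)+F(z)+\langle u,Ax-z\rangle+\tfrac\beta2\|Ax-z\|^2.$$
Write $\operatorname{prox}(y)=\arg\min_z\{F(z)+\frac\beta2\|z-y\|^2\}$. We study the method of Bian, Liang and Zhang [1], without modification.

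**Algorithm 1 (SADMM).** Fix $\beta,\tau,\sigma>0$ and $x_0,u_0$. For $t\ge0$, with $g_t$ an estimate of $\nabla H(x_t)$, compute
$$\begin{aligned}
z_{t+1}&\in\operatorname{prox}(Ax_t+u_t/\beta),\\
x_{t+1}&=x_t-\tau^{-1}\big(g_t+A^Tu_t+\beta A^T(Ax_t-z_{t+1})\big),\\
u_{t+1}&=u_t+\sigma\beta(Ax_{t+1}-z_{t+1}).
\end{aligned}$$

The main theorem of [1] states that bounded runs on semialgebraic problems have finite expected length. It assumes that $A$ is surjective and that the parameters satisfy an inequality written there as $\tilde\eta>0$. With $\lambda=\lambda_{\min}(AA^T)$ and $\kappa=\|A\|^2/\lambda$, this inequality forces $\sigma<1/(24\kappa)$. The experiments in [1] use $\sigma=0.95$.

### 1.2 Contributions

Let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $M=(\beta/\tau)AA^T$. Our results are governed by two conditions:
$$0<\sigma<2,\qquad(2+\sigma)\mu_+<4, \tag{U}$$
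$$(2+\sigma)\mu_->2\sigma. \tag{L}$$

1. **Sufficiency.** Fix $\sigma$ and $\beta/\tau$ satisfying (U) and (L). On coercive semialgebraic problems, SADMM converges almost surely for all large $\beta$. A suitable ratio $\beta/\tau$ exists exactly when $\sigma<2/\kappa$. If $F$ is weakly convex, (U) alone suffices, so every $\sigma\in(0,2)$ is allowed.

2. **Necessity.** If any of these inequalities fails, convergence can fail at every penalty, even with exact gradients. Condition (L) is necessary for *each individual* $F$ that is not weakly convex (Theorem 3.6).

3. **Stronger conclusions.** The length travelled in a ball has a finite exponential moment. The Łojasiewicz inequality is imposed on $P$ itself, and coercivity gives almost sure boundedness. For Lipschitz, weakly convex, piecewise linear-quadratic regularizers such as $\ell_1$, the matrix $A$ is arbitrary.

Our descent theorem covers every parameter choice allowed in [1]. Our finite-length theorem has one requirement absent from [1]: for inexact gradients, the penalty depends on the Łojasiewicz exponent. Proposition 4.2 shows that without such a requirement the statement in [1] is false for general variance-reduced estimators.

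### 1.3 Related work

For exact gradients and $\sigma=1$, Bolte, Sabach and Teboulle [4] proved convergence of a fully linearized scheme when $\kappa<2$. Theorem 3.6 shows that this restriction is necessary for Algorithm 1. The bound $\sigma<1/(24\kappa)$ goes back to Boţ, Csetnek and Nguyen [5]. Boţ and Nguyen [6] allow $\sigma\in(0,2)$, subject to a matrix inequality on the proximal metric. For ADMM without linearization of the penalty, see Li and Pong [13] and the tight results of Themelis and Patrinos [15].

In convex programming, He, Ma and Yuan found the constant in (U) for the linearized augmented Lagrangian method [10], and its case $\sigma=1$ for linearized ADMM [9].

The closest result for weakly convex $F$ is due to Lin, Yang, Chen and Ma [14]. Their gradient scheme has exact gradients, $\sigma=1$, $\mu_+\le1$ and Lipschitz $F$. They allow an extra constraint on $x$, replace surjectivity by a local error bound, and also impose the Łojasiewicz inequality on the original objective. Our condition (4) is a global form of their error bound, and we borrow their comparison with a feasible point of the subdifferential graph. Adding an estimate on successive differences to the augmented Lagrangian is an idea used by Hong [12].

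The estimator class comes from Driggs et al. [7]. The finite-length proof in [1] relies on an expected Kurdyka–Łojasiewicz (KL) inequality from that work. Zhang [18, Example 4.1] showed that such inequalities can fail, and gave a finite-length principle that assumes a deterministic limiting value. Another stochastic KL framework is developed in [8]. We use only the pointwise inequality and allow a random limiting value.

**Paper organisation.** Section 2 gives the definitions, Section 3 the main theorems, and Section 4 two examples. Complete proofs of the main theorems are in Appendix A.

## 2 Preliminaries

Let $\mathbb E_t$ denote expectation conditional on the history before $g_t$ is drawn. This history determines $x_t$, $u_t$ and $z_{t+1}$. Put $X_t=(x_t,z_t,u_t)$ and
$$d_t=x_{t+1}-x_t,\quad r_t=Ax_{t+1}-z_{t+1},\quad e_t=g_t-\nabla H(x_t),\quad \zeta_t=(d_{t-1},r_{t-1},e_{t-1}).$$

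**Definition 2.1 (Variance reduction [7]).** A square-integrable estimator is *variance-reduced* if there are constants $V_1,V_\Upsilon\ge0$ and $\rho\in(0,1]$, and adapted integrable variables $\Upsilon_t\ge0$, such that for $t\ge1$
$$\begin{aligned}
\mathbb E_t\|e_t\|^2&\le\Upsilon_t+V_1(\mathbb E_t\|d_t\|^2+\|d_{t-1}\|^2),\\
\mathbb E_t\Upsilon_{t+1}&\le(1-\rho)\Upsilon_t+V_\Upsilon(\mathbb E_t\|d_t\|^2+\|d_{t-1}\|^2).
\end{aligned}\tag{2}$$
We write $V=2(V_1+V_\Upsilon/\rho)$.

The definition in [1, 7] also contains a first-moment bound and a convergence condition, which we do not need. When the $\nabla H_i$ are Lipschitz, SAGA and SARAH satisfy (2) with constants independent of $\beta,\tau,\sigma$ [7]. Exact gradients have $V=0$.

We write $\partial$ for the limiting subdifferential. A *KKT point* is a triple with $Ax=z$, $u\in\partial F(z)$ and $\nabla H(x)+A^Tu=0$. The function $F$ is *$\omega$-weakly convex*, where $\omega\ge0$, if $F+\frac\omega2\|\cdot\|^2$ is convex. In that case
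$$\langle p-p',z-z'\rangle\ge-\omega\|z-z'\|^2\qquad\text{for }p\in\partial F(z),\ p'\in\partial F(z'). \tag{3}$$

**Definition 2.2 (Łojasiewicz exponent).** The function $P$ has *exponent* $\theta\in[\frac12,1)$ at a critical point $\bar x$ if there are $C,\varepsilon>0$ such that
$$|P(x)-P(\bar x)|^\theta\le C\|\xi\|$$
whenever $\xi\in\partial P(x)$, $\|x-\bar x\|<\varepsilon$ and $|P(x)-P(\bar x)|<\varepsilon$.

A lower semicontinuous semialgebraic $P$ has one exponent valid at all its critical points. Indeed, by [3] it has finitely many critical values. For each such value $v$, there are an increasing continuous semialgebraic $\psi$ with $\psi(0)=0$ and a positive continuous $\chi$ such that $\psi'(|P(x)-v|)\|\xi\|\ge1$ whenever $\xi\in\partial P(x)$ and $0<|P(x)-v|\le\chi(\|x\|)$. The Puiseux expansion of $\psi$ gives the exponent.

A continuous subanalytic $P$ has an exponent at each critical point [2]. By compactness, it has a common exponent on each ball.

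## 3 Convergence analysis

**Assumption 3.1.**

- **A.1)** $F$ is proper and lower semicontinuous, and $F$ and $H$ are bounded below.
- **A.2)** Either $A$ is surjective, or $F$ is Lipschitz, weakly convex and satisfies the following error bound. There are $K,K'\ge0$ such that, for all $x,z$ and $p\in\partial F(z)$, some $\hat x$ and $\hat p\in\partial F(A\hat x)$ satisfy
$$\|\hat x-x\|\le K\|Ax-z\|,\qquad\|\hat p-p\|\le K'\|Ax-z\|. \tag{4}$$
- **A.3)** $\nabla H$ is $L$-Lipschitz with $L>0$, and the estimator is variance-reduced.

For surjective $A$, (4) holds with $K=\lambda^{-1/2}$ and $K'=0$. Take $\hat p=p$ and $\hat x=x-A^T(AA^T)^{-1}(Ax-z)$.

Set $\delta=\|I-M\|$ and $s=\tau-\beta\|A\|^2/2$.

**Definition 3.2.** For $\ell>0$, the parameters are *$\ell$-admissible* if $0<\sigma<2$ and one of the following holds.

**(G)** $\delta<1$ and
$$\frac{\sigma}{(2-\sigma)^2}\left(\sqrt{\frac{8\delta^2}{1-\delta^2}}+\frac{\ell}{\sqrt{\beta\lambda s}}\right)^2+\frac{\ell^2}{\sigma\beta\lambda s}+\frac{\ell}{2s}<1. \tag{5}$$

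**(W)** $F$ is $\omega$-weakly convex, (U) holds, and $\beta>C_*(\ell+\omega+K')$. The constant $C_*\ge1$ is fixed in the proof of Lemma A.2. It depends only on $\sigma$, $\beta/\tau$, $\|A\|$ and $K$.

**Remark 3.3 (The admissible set).** Fix $\sigma$ and $\beta/\tau$ and let $\beta\to\infty$. Then (5) eventually holds if and only if $8\sigma\delta^2<(2-\sigma)^2(1-\delta^2)$, that is,
$$\delta<\frac{2-\sigma}{2+\sigma}.$$
This is equivalent to (U) and (L) together. Hence, under (U) and either (L) or weak convexity, all large $\beta$ are $\ell$-admissible, whatever the value of $\ell$.

Next suppose that $\tilde\eta>0$ holds as in [1], and put $\ell=L+2\sqrt V$. That condition implies
$$s>\frac\ell2+\frac{12\sigma\tau^2}{\beta\lambda}+\frac{4\ell^2}{\sigma\beta\lambda}.$$
It follows that $\sigma<1/(24\kappa)$ and $1-\delta^2\ge\mu_-(2-\mu_+)=2\beta\lambda s/\tau^2>0$. Therefore $s$ times the left side of (5) is at most
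$$\frac\ell2+\frac{8\sigma\tau^2}{\beta\lambda}+\frac{3\ell^2}{\sigma\beta\lambda}<s.$$
So the next theorem covers all parameters allowed in [1].

**Theorem 3.4 (Descent).** *Let Assumption 3.1 hold and let the parameters be $(L+2\sqrt V)$-admissible. There are a positive semidefinite quadratic form $Q$ and constants $c,C>0$ such that $\Psi_t=\mathcal L_\beta(X_t)+Q(\zeta_t)+C\Upsilon_t$ satisfies*
$$\Psi_t\ge\inf F+\inf H,\qquad\mathbb E_t\Psi_{t+1}+c\|\zeta_t\|^2\le\Psi_t\qquad(t\ge1).$$
*Moreover, $\sum_t\mathbb E\|X_{t+1}-X_t\|^2<\infty$, and almost surely every cluster point is a KKT point. If $P$ is coercive, the run is almost surely bounded.*

*Outline.* We first prove a pathwise descent inequality, valid for arbitrary gradient errors. In case (G), an exact identity controls the increase caused by the dual update. In case (W), two applications of (3) control it. We then insert (2). See Appendices A.2 and A.3.

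**Theorem 3.5 (Length and convergence).** *Let Assumption 3.1 hold, let $\theta\in[\frac12,1)$, and let the parameters be $\ell$-admissible with*
$$\ell=L+8\sqrt{V/(1-\theta)}.$$

*(i) If $P$ has exponent $\theta$ at its critical points of norm at most $R$, there is $c>0$ such that*
$$\mathbb E\exp\Big(c\sum_{t\ge1}\|X_{t+1}-X_t\|\,\mathbf 1\{\|X_t\|\le R,\ \|X_{t+1}\|\le R\}\Big)<\infty.$$
*In particular, if the run stays in this ball, all moments of its length are finite.*

*(ii) If $P$ has exponent $\theta$ at all critical points, then almost every bounded run has finite length and converges to a KKT point. If $P$ is also coercive, this happens with probability one.*

*Outline.* We desingularize the Lyapunov value and the estimator's memory as two separate variables. This gives a positive supermartingale whose relative decrease dominates the step length inside the ball. See Appendix A.4.

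For the converse, fix a surjective $A$ and arbitrary $\beta,\tau,\sigma,L>0$. We say that *$F$ admits a cycle* if there are an orthogonal matrix $O$ and a convex, coercive, semialgebraic $H$ with $L$-Lipschitz gradient for which the following holds: Algorithm 1, with matrix $OA$ and exact gradients, has a run along which $x_t$ has minimal period two.

The matrix $OA$ has the same $\mu_\pm$ as $A$. Equivalently, one may keep $A$ and replace $F$ by $F\circ O$.

**Theorem 3.6 (Sharpness).** *Let $F$ satisfy A.1.*

*(i) If $\sigma\ge2$, convergence fails already for $F=0$ and $H=\frac L2\|\cdot\|^2$.*

*(ii) If $\sigma<2$ and $(2+\sigma)\mu_+\ge4$, then $F$ admits a cycle whenever it is Lipschitz, $\omega$-weakly convex with $\omega<\beta$, and not everywhere differentiable.*

*(iii) If $\sigma<2$ and $(2+\sigma)\mu_-\le2\sigma$, then $F$ admits a cycle whenever it is not weakly convex.*

*Outline.* A cycle corresponds to two proximal points whose difference is a prescribed multiple of the difference of their arguments. We obtain such pairs from auxiliary variational problems. See Appendix A.5.

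Part (iii) applies to $\ell_0$, to $\|\cdot\|_q^q$ with $0<q<1$, and to the indicator of any closed non-convex set. For these regularizers, no choice of $\beta$ and $\tau$ based on the singular values of $A$ guarantees convergence when $\sigma\kappa\ge2$.

## 4 Examples

### 4.1 Graph-guided fused Lasso and related models

**Proposition 4.1.** *Let $F$ be Lipschitz and weakly convex, and let the graph of $\partial F$ be a finite union of polyhedra. Then (4) holds for every $A$.*

*Proof.* Fix one of the polyhedra $G$ and let $(z,p)\in G$. If the system $(z',p')\in G$, $Ax'=z'$ is feasible, Hoffman's bound [11] gives a solution within a constant times $\|Ax-z\|$ of $(x,z,p)$.

Otherwise, the set of all residuals $Ax'-z'$ with $(z',p')\in G$ is a closed polyhedron that misses the origin. Thus $\|Ax-z\|$ is bounded away from zero. Since $\partial F$ is bounded, we may take $\hat x=x$ and any $\hat p\in\partial F(Ax)$. ∎

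This covers $\ell_1$, MCP and SCAD. In particular, it covers the fused Lasso model of [1], whose matrix is not surjective. The sigmoid loss used there is analytic, so $P$ is continuous and subanalytic. Theorems 3.4 and 3.5(i) therefore apply to that model with $\sigma=0.95$, any $\mu_+<4/2.95$ and sufficiently large $\beta$.

### 4.2 The penalty must depend on the exponent

**Proposition 4.2.** *Let $0<\sigma<2$, $\beta>0$, $0<L\le\tau$ and $V_1>0$. Take $F=0$ and $A=I$ on $\mathbb R^3$. There are a semialgebraic $H$, bounded below with $L$-Lipschitz gradient, an initial point, and an estimator satisfying*
$$\mathbb E_t\|e_t\|^2\le V_1(\mathbb E_t\|d_t\|)^2, \tag{6}$$
*such that the run stays in a fixed ball and has infinite length with positive probability.*

By (6), this estimator meets the full definition in [1], with $\Upsilon_t=0$. Also, $\tilde\eta>0$ holds for $\sigma=1/48$ and large $\tau=\beta$. So the finite-length statement in [1] needs an additional hypothesis. The estimator below is specially constructed, and the proposition makes no claim about SAGA or SARAH.

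*Proof.* The iteration reads $x_{t+1}=x_t-g_t/\tau$, $u_{t+1}=(1-\sigma)u_t+\sigma\beta d_t$ and $z_{t+1}=x_t+u_t/\beta$. A uniform bound on $x_t$ therefore gives one on $X_t$.

**The function.** Put $a=L/\tau$ and $\pi=\min\{\frac12,V_1a^2/(9\tau^2)\}$. Choose an integer $k\ge2$ with $(1-\pi)^k\le(1+a)^{-2}$. Let $\chi$ be a $C^2$ piecewise polynomial equal to $-1$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

The function $v^{2k}\chi(w/v^k)$, extended by zero for $v\le0$, is $C^1$. Its second derivatives off $\{v=0\}$ are bounded on bounded sets. Multiply it by a compactly supported semialgebraic $C^2$ cutoff equal to one on $[-1,1]^2$, and by a small positive constant. This gives $G(v,w)$ with $L$-Lipschitz gradient. Set
$$H(v,w,y)=G(v,w)+\begin{cases}-Ly^2/2,&|y|\le1,\\ L(|y|-2)^2/2-L,&|y|\ge1.\end{cases}$$

For $0<v<1$, an exact step adds $cv^{2k-1}$ to $v$ when $w=0$, and subtracts it when $v^k\le w<1$. Here $c>0$ is a constant. In both cases $w$ is unchanged. An exact step also multiplies $y\in[0,1]$ by $1+a$ and leaves $[0,2]$ invariant.

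**The estimator.** Put $b_j=1/j$ and start from $(b_{j_0},0,0)$, with $j_0$ large. Round $j\ge j_0$ has four stages:

1. Take exact steps until $v\ge3b_j$.
2. Switch $w$ to $(4b_j)^k$.
3. Take exact steps until $v\le b_j$.
4. Switch $w$ back to zero.

A switch begins with one step altered to set $y=b_j^{2k}$. Its later steps are exact, with one exception. Whenever $(4b_j)^k\le y\le1$, with probability $\pi$ we alter the step so that $y$ becomes zero and $w$ takes its new value. This completes the switch. If $y$ exceeds one first, the switch fails and we use exact steps forever.

A switch lasts $O(\log j)$ steps, during which $v$ moves by $o(b_j)$. Thus, for large $j_0$, we have $b_j/2\le v\le4b_j$ throughout round $j$.

The first step of a switch has error $\tau b_j^{2k}$, while $\|d_t\|\ge c(b_j/2)^{2k-1}$. It satisfies (6) for large $j_0$. At a random step, the error is at most $3\tau y$ and occurs with probability $\pi$, while $\|d_t\|\ge ay$ in both outcomes. So (6) holds again.

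**The length.** The number $N$ of trials available in a switch satisfies $(1+a)^{N+1}(4b_j)^k>1$. Its failure probability is therefore
$$(1-\pi)^N\le2(1+a)^{-2(N+1)/k}\le32b_j^2.$$
For large $j_0$, with positive probability no switch fails. The length is then at least $\sum_j2b_j=\infty$. After a failure, $y$ stays in $[0,2]$, and $(v,w)$ stays uniformly bounded because $G$ has compact support. ∎

## 5 Conclusion

Conditions (U) and (L) describe exactly the step sizes for which a large penalty guarantees convergence of SADMM. Weak convexity of $F$ is exactly what allows (L) to be dropped. We do not claim that our thresholds for $\beta$ are optimal. Our results also do not cover a non-surjective $A$ combined with a regularizer that is not weakly convex, as in the $\ell_0$ tomography models of [1].

## References

[1] F. Bian, J. Liang, X. Zhang. A stochastic alternating direction method of multipliers for non-smooth and non-convex optimization. arXiv:2012.07401, version of December 2020.

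[2] J. Bolte, A. Daniilidis, A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.* 17, 2007.

[3] J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18, 2007.

[4] J. Bolte, S. Sabach, M. Teboulle. Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. *Math. Oper. Res.* 43, 2018.

[5] R. I. Boţ, E. R. Csetnek, D.-K. Nguyen. A proximal minimization algorithm for structured nonconvex and nonsmooth problems. *SIAM J. Optim.* 29, 2019.

[6] R. I. Boţ, D.-K. Nguyen. The proximal alternating direction method of multipliers in the nonconvex setting: convergence analysis and rates. *Math. Oper. Res.* 45, 2020.

[7] D. Driggs, J. Tang, J. Liang, M. Davies, C.-B. Schönlieb. A stochastic proximal alternating minimization for nonsmooth and nonconvex optimization. *SIAM J. Imaging Sci.* 14, 2021.

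[8] J.-B. Fest, A. Repetti, E. Chouzenoux. A stochastic use of the Kurdyka–Łojasiewicz property. arXiv:2302.06447, 2023.

[9] B. He, F. Ma, X. Yuan. Optimally linearizing the alternating direction method of multipliers for convex programming. *Comput. Optim. Appl.* 75, 2020.

[10] B. He, F. Ma, X. Yuan. Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems. *IMA J. Numer. Anal.* 40, 2020.

[11] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

[12] M. Hong. Decomposing linearly constrained nonconvex problems by a proximal primal dual approach. arXiv:1604.00543, 2016.

[13] G. Li, T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25, 2015.

[14] H. Lin, J. Yang, S. Chen, S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.

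[15] A. Themelis, P. Patrinos. Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30, 2020.

[16] X. Wang. On Chebyshev functions and Klee functions. *J. Math. Anal. Appl.* 368, 2010.

[17] J. C. Willems. Dissipative dynamical systems, part I: general theory. *Arch. Rational Mech. Anal.* 45, 1972.

[18] N. Zhang. An inexact Riemannian proximal momentum variance-reduced method: complexity bounds and KL sequential convergence. arXiv:2608.16355, 2026.

## Appendix A. Proofs of main theorems

The letters $c,C$ denote positive deterministic constants, independent of $t$, which may change from line to line. We write $\mathcal L_t=\mathcal L_\beta(X_t)$ and $\Delta a_t=a_t-a_{t-1}$.

### A.1 Properties of the iterates

Put $p_t=u_t+\beta(r_t-Ad_t)$. The algorithm gives
$$\begin{aligned}
A^Tp_t&=-\tau d_t-g_t,\\
\Delta p_t&=\beta\big(r_t-(1-\sigma)r_{t-1}-A\Delta d_t\big),\\
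z_{t+1}-z_t&=Ad_t-\Delta r_t.
\end{aligned}\tag{7}$$
Together with $u_{t+1}-u_t=\sigma\beta r_t$, these relations yield
$$\|u_t-p_{t-1}\|\le C\|\zeta_t\|,\qquad\|X_{t+1}-X_t\|\le C(\|\zeta_t\|+\|\zeta_{t+1}\|). \tag{8}$$

The $z$-update says that $(z_{t+1},p_t)$ belongs to
$$\mathcal G=\big\{(z,p):F(z')\ge F(z)+\langle p,z'-z\rangle-\tfrac\beta2\|z'-z\|^2\text{ for all }z'\big\}.$$
This set lies in the graph of $\partial F$, and equals it in case (W). It is closed by lower semicontinuity. Taking $z'$ to be the limit of a sequence shows that $(z,p)\mapsto F(z)$ is continuous on $\mathcal G$. If $(Ax,p)\in\mathcal G$, then $\nabla H(x)+A^Tp\in\partial P(x)$.

Comparing $z_{t+1}$ with a fixed point of $\operatorname{dom}F$ shows by induction that the iterates are square integrable and that $F(z_t)$ is integrable.

For $t\ge1$, let $(\hat x_t,\hat p_t)$ be given by (4) at $(x_t,z_t,p_{t-1})$. When $A$ is surjective, use the choice stated after Assumption 3.1. For admissible parameters, $(A\hat x_t,\hat p_t)\in\mathcal G$. These points are used only in pathwise estimates.

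**Lemma A.1.** *For admissible parameters, $\xi_t=\nabla H(\hat x_t)+A^T\hat p_t$ satisfies*
$$\|\hat x_t-x_t\|+\|\hat p_t-u_t\|+\|\xi_t\|\le C\|\zeta_t\|,\qquad|\mathcal L_t-P(\hat x_t)|\le C\|\zeta_t\|^2.$$

*Proof.* The first bound follows from (4), (8) and
$$\xi_t=\nabla H(\hat x_t)-\nabla H(x_{t-1})-e_{t-1}-\tau d_{t-1}+A^T(\hat p_t-p_{t-1}).$$
For the second, apply the inequality defining $\mathcal G$ at both $(z_t,p_{t-1})$ and $(A\hat x_t,\hat p_t)$, and use the smoothness of $H$. Up to errors $O(\|\zeta_t\|^2)$,
$$\begin{aligned}
F(z_t)-F(A\hat x_t)&=\langle\hat p_t,z_t-A\hat x_t\rangle,\\
H(x_t)-H(\hat x_t)&=\langle\nabla H(\hat x_t),x_t-\hat x_t\rangle,\\
\langle u_t,r_{t-1}\rangle+\tfrac\beta2\|r_{t-1}\|^2&=\langle\hat p_t,Ax_t-z_t\rangle.
\end{aligned}$$
The right sides sum to $\langle\xi_t,x_t-\hat x_t\rangle=O(\|\zeta_t\|^2)$. ∎

### A.2 Pathwise descent

**Lemma A.2.** *Let $\gamma>0$ and let the parameters be $\ell$-admissible with $\ell=L+2\gamma$. Then $\gamma<\tau$. There are a positive semidefinite quadratic form $Q_0$ and constants $c_0,C_0>0$ such that $W_t=\mathcal L_t+Q_0(\zeta_t)$ satisfies, for arbitrary errors,*
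$$W_{t+1}\le W_t-c_0\|\zeta_t\|^2+C_0(\|e_t\|^2-\gamma^2\|d_t\|^2)\qquad(t\ge1). \tag{9}$$

*Proof.* We keep track of telescoping terms as in dissipativity theory [17]. Write $\phi_t\preceq\psi_t$ if there are a fixed positive semidefinite form $Q$ and a constant $C\ge0$ such that, along every run and for all $t\ge1$,
$$\phi_t+Q(\zeta_{t+1})-Q(\zeta_t)\le\psi_t+C(\|e_t\|^2-\gamma^2\|d_t\|^2).$$
This relation is transitive and is preserved by sums and nonnegative multiples. We use three rules.

- $Q(\zeta_t)\preceq Q(\zeta_{t+1})$ for every positive semidefinite $Q$.
- $\|e_t\|^2\preceq\gamma^2\|d_t\|^2$.
- If $\phi_t^2\preceq a^2D_t$ and $\psi_t^2\preceq b^2D_t$ with constants $a,b>0$, then $\phi_t\psi_t\preceq abD_t$ and $(\phi_t+\psi_t)^2\preceq(a+b)^2D_t$. This follows from Young's inequality.

Since $\|\Delta g_t\|\le L\|d_{t-1}\|+\|e_t\|+\|e_{t-1}\|$, these rules give
$$\|\Delta g_t\|^2\preceq\ell^2\|d_t\|^2. \tag{10}$$

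Put $D_t=\tau\|d_t\|^2-\frac\beta2\|Ad_t\|^2\ge s\|d_t\|^2$. The $z$-update does not increase $\mathcal L_\beta$. By (7), the $x$-update changes it by at most $-D_t+\frac L2\|d_t\|^2-\langle e_t,d_t\rangle$. The $u$-update adds $\sigma\beta\|r_t\|^2$. Hence
$$\mathcal L_{t+1}-\mathcal L_t\preceq-D_t+\tfrac\ell2\|d_t\|^2+\sigma\beta\|r_t\|^2. \tag{11}$$

It suffices to prove
$$\|r_t\|^2\preceq C\|d_t\|^2,\qquad\mathcal L_{t+1}-\mathcal L_t\preceq-c\|d_t\|^2. \tag{12}$$
Indeed, then $\|\zeta_t\|^2\preceq\|\zeta_{t+1}\|^2\preceq C\|d_t\|^2$, and (9) follows. We get $C_0>0$ because the second rule enters with positive weight. In both cases below we also have $\ell<2s$, which gives $\gamma<\tau$.

**Case (G).** Since $\delta<1$, the matrix $A$ is surjective. Put
$$B=(AA^T)^{-1}A,\quad a_t=(\beta A-\tau B)d_t,\quad h_t=-B\Delta g_t,\quad w_t=\beta r_t.$$
As $BA^T=I$, (7) gives
$$a_t+h_t-w_t=a_{t-1}-(1-\sigma)w_{t-1}. \tag{13}$$
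With $k=2/(\sigma(2-\sigma))$, expansion gives the following identity for all vectors $a,h,w$:
$$\|w\|^2+k\big(\|a-(1-\sigma)w\|^2-\|a+h-w\|^2\big)+\|w-k(\sigma a+h)\|^2=\frac{\|2a+h\|^2}{(2-\sigma)^2}+\frac{\|h\|^2}{\sigma^2}.$$
At $(a_t,h_t,w_t)$, the bracket telescopes by (13). Therefore
$$\|w_t\|^2\preceq\frac{\|2a_t+h_t\|^2}{(2-\sigma)^2}+\frac{\|h_t\|^2}{\sigma^2}.$$

Both $\|a_t\|^2$ and $D_t$ are diagonal forms in a right singular basis of $A$. In a direction corresponding to an eigenvalue $\mu$ of $M$, their coefficients are $\beta\tau(1-\mu)^2/\mu$ and $\tau(2-\mu)/2$. The first form vanishes on $\ker A$. Together with (10), this yields
$$\|2a_t\|^2\le\frac{8\beta\delta^2}{1-\delta^2}D_t,\qquad\|h_t\|^2\preceq\frac{\ell^2}{\lambda s}D_t.$$
By the third rule, or directly if $\delta=0$,
$$\sigma\beta\|r_t\|^2\preceq\left[\frac{\sigma}{(2-\sigma)^2}\left(\sqrt{\frac{8\delta^2}{1-\delta^2}}+\frac{\ell}{\sqrt{\beta\lambda s}}\right)^2+\frac{\ell^2}{\sigma\beta\lambda s}\right]D_t.$$
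Now (5) and (11) give (12).

**Case (W).** Put $\eta=(\ell+\omega+K')/\beta\le1$ and $N_t=\|d_t\|^2+\|r_t\|^2$. In this case, the displayed constants $C$ depend only on $\sigma$, $\beta/\tau$, $\|A\|$ and $K$.

*Step 1: second differences.* Apply (3) to $(z_{t+1},p_t)$ and $(z_t,p_{t-1})$. By (7),
$$\tau\langle\Delta d_t,d_t\rangle+\langle\Delta p_t,\Delta r_t\rangle\le\|\Delta g_t\|\|d_t\|+\omega\|z_{t+1}-z_t\|^2\preceq C\beta\eta N_t. \tag{14}$$
By (U), $J=(I-\frac\sigma2M)^{-1}$ is positive definite. Write $\|r\|_J^2=\langle r,Jr\rangle$ and put
$$f_t=\Delta d_t-\frac{\sigma}{(2-\sigma)\tau}\Delta g_t.$$
The first two lines of (7) give
$$J^{-1}\Delta p_t=\beta\Big[\tfrac\sigma2(r_t+r_{t-1})+(1-\tfrac\sigma2)(\Delta r_t-Af_t)\Big].$$
We also have
$$\langle\Delta r_t-Af_t,J\Delta r_t\rangle\ge-\tfrac14\|Af_t\|_J^2,\qquad\beta\|Af_t\|_J^2\le\frac{\tau\mu_+}{1-\sigma\mu_+/2}\|f_t\|^2.$$
Consequently,
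$$\langle\Delta p_t,\Delta r_t\rangle\ge\tfrac{\sigma\beta}2\big(\|r_t\|_J^2-\|r_{t-1}\|_J^2\big)-\tfrac\tau2\vartheta\|f_t\|^2,\qquad\vartheta=\frac{(2-\sigma)\mu_+}{4-2\sigma\mu_+}.$$
The inequality $\vartheta<1$ is exactly $(2+\sigma)\mu_+<4$.

Insert this bound and $2\langle\Delta d_t,d_t\rangle=\|d_t\|^2-\|d_{t-1}\|^2+\|\Delta d_t\|^2$ into (14). We get
$$\|\Delta d_t\|^2-\vartheta\|f_t\|^2\preceq C\eta N_t.$$
Young's inequality gives $\vartheta\|f_t\|^2\le\frac{1+\vartheta}2\|\Delta d_t\|^2+C\|\Delta g_t\|^2/\beta^2$. With (10), we conclude that
$$\|\Delta d_t\|^2\preceq C\eta N_t. \tag{15}$$

*Step 2: the residual.* Put
$$v_t=z_{t+1}-A\hat x_t=A(d_t+x_t-\hat x_t)-r_t.$$
By (4), $\|v_t\|^2\preceq CN_t$. Apply (3) to $(z_{t+1},p_t)$ and $(A\hat x_t,\hat p_t)$ to obtain
$$\langle\Delta p_t,r_t\rangle\le\langle A^T\Delta p_t,d_t+x_t-\hat x_t\rangle+\omega\|v_t\|^2+K'\|r_{t-1}\|\|v_t\|.$$
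Substitute (7) and divide by $\beta$:
$$\begin{aligned}
\|r_t\|^2\le{}&|1-\sigma|\|r_t\|\|r_{t-1}\|+\eta\|v_t\|(\|v_t\|+\|r_{t-1}\|)\\
&+C\big(\|\Delta d_t\|+\|\Delta g_t\|/\beta\big)\big(\|d_t\|+\|r_t\|+\|r_{t-1}\|\big).
\end{aligned}$$
By (10), (15) and the three rules,
$$(1-|1-\sigma|)\|r_t\|^2\preceq C\sqrt\eta\,N_t.$$
For small $\eta$, this gives $\|r_t\|^2\preceq C\sqrt\eta\,\|d_t\|^2$.

The number $s/\beta=(\tau/\beta)(1-\mu_+/2)$ is positive and depends only on the listed quantities. So for small $\eta$ we also have $\ell/2+\sigma\beta C\sqrt\eta<s$, and (11) gives (12). We fix $C_*\ge1$ so that $\eta<1/C_*$ meets both smallness requirements. ∎

### A.3 Proof of Theorem 3.4

For $\varepsilon>0$, set
$$k_1=\frac{1+\varepsilon}\rho,\quad k_2=V_1+k_1V_\Upsilon,\quad Y_t=k_1\Upsilon_t+k_2\|d_{t-1}\|^2,\quad V'=2k_2.$$
Then $V'\to V$ as $\varepsilon\to0$, and (2) gives
$$\mathbb E_t[\|e_t\|^2+Y_{t+1}]\le Y_t-\varepsilon\Upsilon_t+V'\mathbb E_t\|d_t\|^2. \tag{16}$$

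Admissibility is an open condition in $\ell$. We can therefore choose $\gamma>\sqrt V$ for which Lemma A.2 applies, and then $\varepsilon$ with $V'\le\gamma^2$. By (9) and (16), $\Psi_t=W_t+C_0Y_t$ has the asserted descent property.

For the lower bound we use the telescoping argument of [1]. With $\underline P=\inf F+\inf H$,
$$\Psi_j\ge\underline P+\langle u_j,r_{j-1}\rangle\ge\underline P+\frac{\|u_j\|^2-\|u_{j-1}\|^2}{2\sigma\beta}.$$
Average over $j=t+1,\dots,t+T$ and apply $\mathbb E_t$. This gives $\Psi_t\ge\underline P-\|u_t\|^2/(2\sigma\beta T)$. Letting $T\to\infty$ yields $\Psi_t\ge\underline P$.

It follows that $\sum_t\mathbb E\|\zeta_t\|^2<\infty$, and (8) gives square summability of the steps. Almost surely, $\zeta_t\to0$ and the supermartingale $\Psi_t$ converges. Lemma A.1 and the closedness of $\mathcal G$ show that every cluster point is a KKT point.

Finally, $P(\hat x_t)\le\Psi_t+C\|\zeta_t\|^2$. If $P$ is coercive, then $\hat x_t$, $x_t$, $z_t$ and $A^T\hat p_t$ are almost surely bounded. So is $\hat p_t$, because $A$ is surjective or $F$ is Lipschitz. Lemma A.1 then bounds $u_t$. ∎

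### A.4 Proof of Theorem 3.5

We first make the Łojasiewicz inequality uniform.

**Lemma A.3.** *Under the hypotheses of Theorem 3.5(i), let $W_t$ be as in Lemma A.2. There is a finite nonempty set $\mathcal V\subset\mathbb R$ such that*
$$\operatorname{dist}(W_t,\mathcal V)^\theta\le C\|\zeta_t\|\qquad\text{whenever }\|X_t\|\le R,\ c_0\|\zeta_t\|^2\le1.$$

*Proof.* By Lemma A.1, the corresponding pairs $(\hat x_t,\hat p_t)$ lie in a fixed compact set
$$\mathcal S=\{(x,p):(Ax,p)\in\mathcal G,\ \|x\|+\|p\|\le R'\}.$$
Both $P(x)$ and $\varrho(x,p)=\|\nabla H(x)+A^Tp\|+(\|x\|-R)_+$ are continuous on $\mathcal S$.

If $\varrho(\bar x,\bar p)=0$, then $\bar x$ is a critical point of norm at most $R$. Hence $|P(x)-P(\bar x)|^\theta\le C\varrho(x,p)$ on a relatively open neighborhood of $(\bar x,\bar p)$. Cover the zero set of $\varrho$ by finitely many such neighborhoods. Let $\mathcal V$ consist of their values $P(\bar x)$, together with zero.

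Outside this cover, $\varrho$ is bounded away from zero and $P$ is bounded. Thus $\operatorname{dist}(P(x),\mathcal V)^\theta\le C\varrho(x,p)$ throughout $\mathcal S$. The claim follows from Lemma A.1 and $2\theta\ge1$. ∎

A stochastic run can cross a critical value in both directions. Below that value, the usual desingularizing function is not concave. The next function is concave in the variable that carries the noise.

**Lemma A.4.** *Let $\alpha=1-\theta$ and $0\le\nu<\alpha$. There is a continuous $U:\mathbb R\times[0,\infty)\to\mathbb R$ such that:*

*(a) $U$ is nondecreasing in each variable and concave in the second;*

*(b) $U(w+b,y)\le U(w,y+b)$ for $b\ge0$;*

*(c) $-\max\{0,-w-y\}^\alpha\le U(w,y)\le C(|w|+y)^\alpha$;*

*(d) $U(w-q,y+\nu q)\le U(w,y)-cq(|w|+y+q)^{-\theta}$ for $q>0$.*

*Proof.* Choose $\eta\in(0,1)$ with $(1-\eta)\alpha>\nu$, and define
$$U(w,y)=\inf\{(w+y)m^{-\theta}+\eta m^\alpha:\ m>0,\ m\ge-w\}.$$
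As an infimum of increasing affine functions of $y$, it is concave and nondecreasing in $y$. In (b), both sides minimize the same expression, and the left side allows more values of $m$. The lower bound in (c) follows from $m\ge-w-y$.

Away from the origin, the minimizer is
$$m=\max\Big\{-w,\ \frac{\theta(w+y)}{\eta\alpha}\Big\},\qquad|w+y|\le m\le C(|w|+y).$$
Together with $U(0,0)=0$, this gives continuity and the upper bound in (c).

Where $m=-w$, we have $U=ym^{-\theta}-(1-\eta)m^\alpha$. Elsewhere, $U$ is a multiple of $(w+y)^\alpha$ and both partial derivatives equal $m^{-\theta}$. In both regions,
$$\partial_yU=m^{-\theta},\qquad\partial_wU\ge(1-\eta)\alpha m^{-\theta}.$$
This completes (a). The derivative in direction $(-1,\nu)$ is at most $-((1-\eta)\alpha-\nu)m^{-\theta}$. Along the segment in (d) we have $m\le C(|w|+y+q)$, so integration proves (d). ∎

*Proof of Theorem 3.5.*

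**Step 1: a predictable decrease.** Choose $\gamma>4\sqrt{V/(1-\theta)}$ for which Lemma A.2 applies. Choose $\varepsilon$ in (16) so that
$$\nu:=16V'/\gamma^2<1-\theta.$$
The vector
$$\bar d_t=d_t+e_t/\tau=-(\nabla H(x_t)+A^Tp_t)/\tau$$
is known before $g_t$ is drawn. Since $\gamma<\tau$,
$$\gamma^2\|d_t\|^2\ge\tfrac{\gamma^2}2\|\bar d_t\|^2-\|e_t\|^2,\qquad V'\|d_t\|^2\le2V'\|\bar d_t\|^2+\tfrac12\|e_t\|^2.$$
Define
$$\begin{aligned}
q_t&=c_0\|\zeta_t\|^2+\tfrac12C_0\gamma^2\|\bar d_t\|^2+4C_0\varepsilon\Upsilon_t,\\
b_t&=2C_0\|e_t\|^2+4C_0\varepsilon\Upsilon_t,\qquad y_t=4C_0Y_t.
\end{aligned}$$
Then $q_t$ is known at time $t$, and $y_t\le Cq_t$. Inequalities (9) and (16) give
$$W_{t+1}\le W_t-q_t+b_t,\qquad\mathbb E_t[b_t+y_{t+1}]\le y_t+\nu q_t. \tag{17}$$
The proof of Theorem 3.4 applies with these $\gamma$ and $\varepsilon$, so $W_t+y_t\ge\underline P$.

**Step 2: a positive supermartingale.** For $v\in\mathcal V$, Lemma A.4, (17) and the conditional Jensen inequality give
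$$\begin{aligned}
\mathbb E_tU(W_{t+1}-v,y_{t+1})&\le\mathbb E_tU(W_t-v-q_t,\ b_t+y_{t+1})\\
&\le U(W_t-v-q_t,\ y_t+\nu q_t)\\
&\le U(W_t-v,y_t)-cq_t(|W_t-v|+q_t)^{-\theta}.
\end{aligned}$$
The last term is read as zero if $q_t=0$. By Lemma A.4(c), a large enough constant $S_*$ makes
$$S_t=S_*+W_t+y_t+\sum_{v\in\mathcal V}U(W_t-v,y_t)$$
at least one. Each $S_t$ is integrable, and
$$\mathbb E_tS_{t+1}\le S_t-a_t,\qquad a_t=c\big[q_t+q_t(\operatorname{dist}(W_t,\mathcal V)+q_t)^{-\theta}\big].$$
Since $S_t-a_t\le S_te^{-a_t/S_t}$, the process $S_t\exp(\sum_{j=1}^{t-1}a_j/S_j)$ is a supermartingale. Monotone convergence gives
$$\mathbb E\exp\Big(\sum_{t\ge1}a_t/S_t\Big)\le\mathbb ES_1<\infty. \tag{18}$$

**Step 3: comparison with the length.** Suppose that $\|X_t\|\le R$. Test $(z_t,p_{t-1})\in\mathcal G$ at a fixed point of $\operatorname{dom}F$ and use (8). This gives $F(z_t)\le C(1+\|\zeta_t\|)$. Hence $|W_t|\le C(1+q_t)$ and $S_t\le C(1+q_t)$.

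If $q_t\ge1$, it follows that $a_t/S_t\ge c$. If $q_t\le1$, Lemma A.3 and $\theta\ge\frac12$ give $a_t/S_t\ge c\sqrt{q_t}$. Thus, for all $t\ge1$,
$$a_t/S_t\ge c\min\{1,\|\zeta_t\|\}\,\mathbf 1\{\|X_t\|\le R\}.$$

A step with both endpoints in the ball has length at most $2R$. By (8), its length is therefore at most $C(a_t/S_t+a_{t+1}/S_{t+1})$. Now (18) proves (i). Applying (i) to all integer radii and using Theorem 3.4 proves (ii). ∎

### A.5 Proof of Theorem 3.6

For (i), take $x_0=0$ and $u_0\ne0$. Then $x_t=0$ and $u_t=(1-\sigma)^tu_0$, which does not converge.

Now let $\sigma<2$. Take $\mu=\mu_+$ in (ii) and $\mu=\mu_-$ in (iii), and put
$$a=(2+\sigma)\mu-2\sigma,\qquad b=(2+\sigma)\mu-4<a.$$

**Reduction to two proximal points.** Suppose that some $\bar y,\bar z$ and $v\ne0$ satisfy, with matching signs,
$$\bar z\pm bv\in\operatorname{prox}(\bar y\pm av). \tag{19}$$
Replace $A$ by $OA$ so that $Mv=\mu v$. Choose $\bar x$ with $A\bar x=\bar z$, put $\bar u=\beta(\bar y-\bar z)$, and define
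$$\begin{aligned}
x_t&=\bar x+(-1)^t(2-\sigma)(\beta/\tau)A^Tv,\\
z_{t+1}&=\bar z+(-1)^tbv,\\
u_t&=\bar u-(-1)^t2\sigma(1-\mu)\beta v.
\end{aligned}$$
Let $\mathcal B$ be a closed ball containing $x_0$ and $x_1$, and set
$$H(x)=-\langle\bar u,Ax\rangle+\tfrac L2\operatorname{dist}(x,\mathcal B)^2.$$
This function has the required properties, and $\nabla H(x_t)=-A^T\bar u$. Direct substitution gives
$$Ax_t+u_t/\beta=\bar y+(-1)^tav,\quad p_t=\bar u+(-1)^t2(2-\sigma)\beta v,\quad r_t=(-1)^t4(1-\mu)v.$$
These identities verify the three updates. Since $A^Tv\ne0$, the period of $x_t$ is two. It remains to establish (19).

**Part (ii).** Here $c=b/a\in[0,1)$. It suffices to find $w\ne0$ with $\bar z\pm cw\in\operatorname{prox}(\bar y\pm w)$, and to take $v=w/a$.

At a point $z^0$ where $F$ is not differentiable, the convex set $\partial F(z^0)$ contains distinct points $p^\pm$. Define $\bar y$ and $w^0$ by $\bar y\pm w^0=z^0+p^\pm/\beta$. The proximal point at each of $\bar y$ and $\bar y\pm w^0$ is $z^0$. If $c=0$, take $w=w^0$.

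If $c>0$, let $E(y)=\min_z\{F(z)+\frac\beta2\|z-y\|^2\}$. This envelope is Lipschitz. Since $\omega<\beta$, it is differentiable with $\nabla E(y)=\beta(y-\operatorname{prox}(y))$. The function
$$\varphi(w)=E(\bar y+w)+E(\bar y-w)-\beta(1-c)\|w\|^2$$
therefore attains its maximum. We have $\varphi(w^0)-\varphi(0)=\beta c\|w^0\|^2>0$, so a maximizer $w$ is nonzero. The equation $\nabla\varphi(w)=0$ reads
$$\operatorname{prox}(\bar y+w)-\operatorname{prox}(\bar y-w)=2cw,$$
as required.

**Part (iii).** Here $c=a/b\in[0,1)$. It suffices to find $w\ne0$ with $\bar z\pm w\in\operatorname{prox}(\bar y\pm cw)$, and to take $v=w/b$.

Put $f=F/\beta+\frac12\|\cdot\|^2$ and $f_y=f-\langle y,\cdot\rangle$, so that $\operatorname{prox}(y)=\arg\min f_y$. Since $f$ is not convex, some $f_{\bar y}$ has two minimizers. This is a known analogue of Motzkin's theorem (see [16]), and we recall the argument.

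If $\operatorname{prox}$ were single-valued everywhere, it would be continuous, since it is locally bounded and has closed graph. It is a selection of $\partial f^*$, so $f^*$ would be differentiable with gradient $\operatorname{prox}$. Every point of $\operatorname{dom}\partial f^{**}$ would then be a proximal point, where $f=f^{**}$. This set contains the relative interior of $\operatorname{dom}f^{**}$. Lower semicontinuity of $f$ and continuity of $f^{**}$ along segments would give $f=f^{**}$ everywhere, a contradiction.

If $c=0$, the two minimizers of $f_{\bar y}$ give the required pair. If $c>0$, minimize
$$\Theta(z,z')=f_{\bar y}(z)+f_{\bar y}(z')-\tfrac c4\|z-z'\|^2.$$
This function is lower semicontinuous, and it is coercive because $c<1$. Its minimum is less than $2\min f_{\bar y}$. A minimizer therefore has the form $(\bar z+w,\bar z-w)$ with $w\ne0$. We have
$$\Theta(z,z')+\tfrac c4\|z-z'-2w\|^2=f_{\bar y+cw}(z)+f_{\bar y-cw}(z')+c\|w\|^2.$$
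The pair $(\bar z+w,\bar z-w)$ minimizes the left side, and hence the right side. Thus $\bar z\pm w\in\operatorname{prox}(\bar y\pm cw)$, which completes the proof. ∎
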